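# Translational Polygon Containment using Contact Lines and Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the running time bound of Milenkovic and Daniels for translational *containment*. The problem is to translate $k$ polygons, each with at most $m$ vertices, to nonoverlapping positions in a bounded polygonal container with $n$ vertices. With unit-cost real arithmetic, our algorithm finds a layout in every connected component of the solution set in time

$$O\left(\frac{(6kmn+k^2m^2)^{2k}}{(k-1)!}\log kmn\right).$$

Their bound, proved for a different algorithm, has $(k-5)!$ in the denominator. We assume neither convexity, nor general position, nor constant $k$. The algorithm triangulates the input, enumerates the lines of configuration space determined by $2k-1$ vertex-edge contacts, and sorts one list of intervals for each line. It needs no linear programming, nonconvex Minkowski sums, point location, or ray shooting.

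## 1 Introduction.

When parts are cut from patterned cloth or grained wood, the material fixes their orientations, and only their positions remain to be chosen. Deciding whether they all fit on one piece of stock is the *translational containment* problem. The problem is NP-hard when the number $k$ of parts can grow, so one asks how small the exponential dependence on $k$ can be made.

Milenkovic and Daniels [11, Theorem 5.1] solve it in time

$$O\left(\frac{(6kmn+k^2m^2)^{2k}}{(k-5)!}\log kmn\right). \tag{1}$$

(For $k<5$, read the denominator as 1.) The bound applies both to finding one solution and to finding a solution in every connected component of the solution set. This paper proves both assertions by an elementary argument.

### 1.1 New Containment Algorithm.

The algorithm rests on three steps.

**Decomposition:** express the invalid layouts as a union of open convex *obstacles* in $\mathbf{R}^{2k}$, each bounded by at most six hyperplanes.

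**Restriction:** confine the search to the lines in which $2k-1$ of these hyperplanes meet.

**Evaluation:** on each line, sort the intervals covered by the obstacles and report the gaps.

Theorem 5.1 of [11] is worded as the running time of one particular procedure, the combinatorial version of *LP containment*. We prove what that theorem asserts about the containment problem, and we do so by replacing the procedure. We do not reanalyze its data structures.

### 1.2 Notation and Definitions.

A *polygonal region* is a nonempty compact subset of the plane that is the closure of its interior and whose boundary is a plane straight-line graph. It may be nonconvex, have holes, or be disconnected. We write $|P|$ for its number of vertices. Two regions *overlap* if their interiors meet or, equivalently, if their intersection has positive area. The line through an edge $e$ is $\mathrm{LINE}(e)$. For point sets, $S\oplus T=\{a+b \mid a\in S,\ b\in T\}$ and $-T=\{-b\mid b\in T\}$.

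The input consists of polygonal regions $P_1,\ldots,P_k$ with $|P_i|\le m$ and a polygonal region $C$ with $|C|=n$. A *configuration* is a list of translations $t=\langle t_1,\ldots,t_k\rangle\in\mathbf{R}^{2k}$. It is *valid* if the regions $P_i+t_i$ lie in $C$ and no two of them overlap. The set $V$ of valid configurations is bounded because $C$ is bounded. Throughout, we set $t_0=(0,0)$ and

$$N=12kmn+3k^2m^2.$$

As usual for combinatorial running times, an arithmetic operation or comparison on real numbers takes unit time. Hidden constants are independent of $k$ unless we say that $k$ is fixed.

We use one textbook preprocessing routine [12]. A plane straight-line graph with $v$ vertices, not all collinear, can be completed to a triangulation of its convex hull in $O(v\log v)$ time without adding vertices. By Euler's formula, the result has at most $3v$ edges and $2v$ triangles.

### 1.3 Related Work.

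Enumerating vertex-edge contacts is a classical approach to containment. Chazelle [1] applies it to a single polygon. For several polygons, Milenkovic gives exact algorithms based on linear programming [9, 10]. He also shows that, for fixed $k$, the set $V$ can have $\Omega((mn)^{2k})$ components [9].

Milenkovic and Daniels [11, Section 1.4] remark, without details, that trying all choices of $2k$ contacts takes $O((mn+m^2)^{2k}\log mn)$ time for fixed $k$. We follow them in calling this the *naive* algorithm.

The closest argument to ours is that of Dell'Arriva, de Oliveira Silva, and Miyazawa [3, Section 2.1], who credit the underlying method to Daniels and Milenkovic. They triangulate the parts and a frame around the container, express $V$ as a union of polytopes, and test every candidate vertex against all the constraints. Our Sections 2 and 3 are this same reduction with explicit counts, and we claim no novelty for it. They need only polynomial time for fixed $k$. Their procedure takes on the order of $N^{2k+1}$ operations, which does not give (1).

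Fixing all degrees of freedom but one and sorting the events along the last is also an old device. Drezner [4] uses it to place a disk. Egeblad, Nielsen, and Odgaard [6] sweep one polygon along a line in a nesting heuristic. Here we apply it to lines along which all $k$ polygons may move at once.

### 1.4 Contributions of New Algorithm.

Candidate layouts are easy to list. The difficulty in (1) is to spend only logarithmic time on each of them.

The proof in [11] achieves this by maintaining planar projections of a $2k$-dimensional polytope under repeated cuts. It uses a specialized simplex method, balanced trees of convex chains, Voronoi diagrams, and ray shooting. The work is charged to newly created vertices under a general position assumption.

The naive algorithm is shorter to state, but it leaves the same difficulty in its validity test. The evident implementation constructs the complements of the nonconvex Minkowski sums, including the isolated points and segments that represent exact fits. It then equips each with a logarithmic-time point location structure such as that of [7] or [8].

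Our algorithm has no separate validity test. All candidates that share $2k-1$ contacts lie on one line, and one sort decides them together. Thus a single change to the brute-force argument of [3] yields the full bound, with no search structure and no charging scheme. Exact fits and other degeneracies need no special treatment.

### 1.5 Outline.

Sections 2, 3, and 4 prove one lemma for each step of the algorithm. Section 5.1 combines them to prove the bound. Section 5.2, which that proof does not use, removes the logarithmic factor with the help of a published algorithm.

## 2 Decomposition.

This section describes the invalid configurations by linear inequalities.

Choose a triangle $B$ whose interior contains $C$, and let $P_0$ be the closure of $B\setminus C$. This is a polygonal region with $n+3\le 2n$ vertices. A polygonal region lies in $C$ if and only if it lies in $B$ and does not overlap $P_0$. Indeed, since $C$ is closed, a region with a point outside $C$ has positive area outside $C$.

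Triangulate $P_0,P_1,\ldots,P_k$. A *contact* consists of an edge $e$ of a triangle of $P_i$ and a vertex $p$ of $P_j$, where $0\le i,j\le k$ and $i\ne j$. Its *contact hyperplane* is

$$\{t\in\mathbf{R}^{2k}\mid p+t_j\in \mathrm{LINE}(e)+t_i\}.$$

The equation of this hyperplane involves at most four coordinates, so it takes constant space. The number of contacts is at most

$$6\sum_{0\le i<j\le k}|P_i||P_j|\;\le\;12kmn+3k(k-1)m^2\;\le\;N. \tag{2}$$

An *obstacle* is an intersection of at most six open half-spaces, each bounded by a contact hyperplane.

**Lemma 2.1** *In $O(N\log N)$ time one can construct at most $N$ obstacles whose union is $\mathbf{R}^{2k}\setminus V$.*

**Proof:** A configuration is invalid exactly when at least one of the following occurs.

1. Some $P_j+t_j$, $j\ge 1$, has a point strictly beyond the line of an edge $e$ of $B$.
2. For some $0\le i<j\le k$, some triangle $S$ of $P_i$, and some triangle $T$ of $P_j$, the translates $S+t_i$ and $T+t_j$ overlap.

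In the first case it suffices to test a vertex of $P_j$ that is extreme in the outward normal direction of $e$. For each $j$ and $e$, this gives one open half-space bounded by a contact hyperplane.

In the second case, put $u=t_j-t_i$ and $D=S\oplus -T$. The polygon $D$ is the convex hull of nine points. The triangles fail to overlap exactly when a line weakly separates them, that is, when some $w\neq 0$ satisfies

$$w\cdot(a-b)\le w\cdot u\qquad\text{for all } a\in S,\ b\in T.$$

Such a $w$ exists exactly when $u$ is not interior to $D$. Overlap is therefore described by one strict inequality for each edge of $D$.

The face of $D$ extreme in a given direction is the sum of the faces of $S$ and $-T$ extreme in that direction. It is an edge only if one of these two faces is an edge. Hence $D$ has at most six edges, and each lies on a line $\mathrm{LINE}(e)-p$ (with $e$ from $S$ and $p$ from $T$) or $p-\mathrm{LINE}(e)$ (with $p$ from $S$ and $e$ from $T$). The configurations that put $u$ on such a line form a contact hyperplane. So each pair $S,T$ gives one obstacle, computable in constant time.

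There are at most $3k+4\sum_{i<j}|P_i||P_j|$ obstacles, which is at most the left side of (2). Triangulation takes $O(N\log N)$ time, and the rest takes $O(N)$. ■

## 3 Restriction.

This section shows that finitely many lines reach every component of $V$. A *contact line* is a line in $\mathbf{R}^{2k}$ that is the intersection of $2k-1$ contact hyperplanes.

**Lemma 3.1** *Every connected component of $V$ meets a contact line.*

**Proof:** Let $t\in V$. Each obstacle has a defining open half-space that omits $t$. Select the complementary closed half-space, and let $Q$ be the intersection of the selected half-spaces. Then $t\in Q\subseteq V$. The polyhedron $Q$ is therefore bounded and, being convex, lies in the component of $t$.

Choose $f\in Q$ on as many of the selected boundary hyperplanes as possible. The normals of those through $f$ span $\mathbf{R}^{2k}$. Otherwise their intersection would contain a line through $f$, and the last point of $Q$ along that line would lie on one more selected hyperplane. In particular, $2k-1$ of them have independent normals, and these meet in a contact line through $f$. ■

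## 4 Evaluation.

This section solves containment on a single line $L$, parameterized as $\tau(s)=\tau(0)+sq$ for $s\in\mathbf{R}$.

An open half-space meets $L$ in an open ray, in all of $L$, or not at all. An obstacle therefore covers an open interval of parameters, possibly empty or unbounded. This interval can be computed in constant time, since the obstacle has at most six inequalities in at most four coordinates.

EVALUATE($L$)
&emsp;&emsp;compute the interval of each obstacle, and discard the empty ones
&emsp;&emsp;sort the rest as $(a_1,b_1),\ldots,(a_r,b_r)$ with $a_1\le\cdots\le a_r$
&emsp;&emsp;$c\leftarrow-\infty$
&emsp;&emsp;**for** $h\leftarrow 1$ **to** $r-1$
&emsp;&emsp;&emsp;&emsp;$c\leftarrow\max(c,b_h)$
&emsp;&emsp;&emsp;&emsp;**if** $c\le a_{h+1}$ **then output** $\tau(c)$

**Lemma 4.1** EVALUATE($L$) *outputs only valid configurations, including at least one in every component of $V\cap L$. It takes $O(N\log N+kN)$ time.*

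**Proof:** By Lemma 2.1, $\tau(s)$ is valid exactly when no interval covers $s$. Let $c_h=\max(b_1,\ldots,b_h)$. Since $V$ is bounded, we have $r\ge1$, $a_1=-\infty$, and $c_r=+\infty$. We claim that the uncovered set is

$$\bigcup_{1\le h<r}\{s\in\mathbf{R}\mid c_h\le s\le a_{h+1}\}. \tag{3}$$

If $c_h\le s\le a_{h+1}$, then the first $h$ intervals end at or before $s$, and the others begin at or after $s$. They are open, so none covers $s$.

Conversely, let $s$ be uncovered, and let $h$ be the last index with $a_h<s$. The first $h$ intervals begin before $s$, so they must end at or before $s$. Thus $c_h\le s$, which forces $h<r$. The choice of $h$ gives $s\le a_{h+1}$. This proves the claim.

The procedure outputs the left endpoint of each nonempty interval in (3), so it is correct. Sorting takes $O(N\log N)$ time, and each of the fewer than $N$ outputs takes $O(k)$ time to write. ■

## 5 Running Time, Refinement, and Conclusion.

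This section assembles the algorithm and bounds its running time. It then gives an optional refinement.

### 5.1 Theoretical Running Time.

The complete algorithm is as follows.

CONTAIN($P_1,\ldots,P_k,C$)
&emsp;&emsp;construct the contacts and the obstacles
&emsp;&emsp;**for** each set of $2k-1$ contacts
&emsp;&emsp;&emsp;&emsp;**if** their hyperplanes intersect in a line $L$ **then** EVALUATE($L$)

**Theorem 5.1** *For all $k\ge1$ and all polygonal regions $P_1,\ldots,P_k,C$ with $|P_i|\le m$ and $|C|=n$,* CONTAIN *outputs only valid configurations, including at least one in every connected component of $V$. In particular, its output is empty exactly when the input is infeasible. With unit-cost real arithmetic, it uses $O(N)$ working storage and runs in time*

$$O\left(\frac{N^{2k}}{(2k-2)!}\log N\right)\;\subseteq\;O\left(\frac{(6kmn+k^2m^2)^{2k}}{(k-1)!}\log kmn\right),$$

*which is within the bound (1).*

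**Proof:** By Lemma 4.1, every output is valid. By Lemma 3.1, each component of $V$ meets some contact line $L$. It therefore contains a whole component of $V\cap L$, and EVALUATE($L$) outputs a point of it.

By (2), there are at most $N^{2k-1}/(2k-1)!$ sets of contacts. For each set, Gaussian elimination decides in $O(k^3)$ time whether the intersection is a line, and parameterizes it if so. Since $k^2\le N$, elimination and evaluation together cost $O(kN\log N)$ per set. Preprocessing costs no more than this allowance for one set. The total is

$$O\left(\frac{N^{2k-1}}{(2k-1)!}\cdot kN\log N\right)=O\left(\frac{N^{2k}}{(2k-2)!}\log N\right).$$

The algorithm stores only the contacts, the obstacles, one linear system, and one list of intervals. These occupy $O(N)$ space.

Finally, put $W=6kmn+k^2m^2$. Since $N\le3W$ and $(2k-2)!\ge((k-1)!)^2$,

$$\frac{N^{2k}}{(2k-2)!}\;\le\;\frac{9^k}{(k-1)!}\cdot\frac{W^{2k}}{(k-1)!}.$$

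The factor $9^k/(k-1)!$ tends to zero, so it is bounded by an absolute constant. Also $\log N=O(\log kmn)$. ■

### 5.2 Removing the Logarithm.

Contact lines in a common plane can share their sorting. We use the following result [2, 5]: the arrangement of at most $N$ distinct lines in the plane, with its incidences and the order of vertices along each line, can be constructed in $O(N^2)$ time and space. General position is not required.

**Corollary 5.2** *Under the assumptions of Theorem 5.1, a point in every component of $V$ can be found in $O(kN^{2k}/(2k-2)!)$ time using $O(N^2)$ working storage.*

**Proof:** Enumerate the sets of $2k-2$ contacts whose hyperplanes meet in a two-dimensional plane $\Pi$. For $k=1$, take $\Pi=\mathbf{R}^2$. Compute the lines in which contact hyperplanes cut $\Pi$, identify duplicates by pairwise comparison, and construct their arrangement. Every contact line occurs in one of these arrangements.

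Run EVALUATE on each line $L$ of each arrangement. A walk along $L$ assigns to every hyperplane that crosses it the rank of its crossing point, in $O(N)$ total time. Each finite $a_h$ is the crossing parameter of a known hyperplane, so a bucket sort by rank orders the intervals in $O(N)$ time. Including elimination and output, each of the at most $N^{2k-2}/(2k-2)!$ sets costs $O(kN^2)$. ■

For fixed $k$ and $m=O(n)$, this time is $O((mn)^{2k})$. It matches the worst-case number of components [9], and so it is optimal for listing a point in each. That lower bound does not apply to finding a single solution.

### 5.3 Conclusion.

The bound of Milenkovic and Daniels follows from three elementary facts: overlap of two triangles is a convex condition, a nonempty bounded polyhedron has a vertex, and sorting reveals the gaps in a union of intervals.

Our result concerns the worst case. CONTAIN visits every contact line on an infeasible input, and we make no claim that it is fast in practice. When only one solution is wanted, its steps can be alternated with those of any exact algorithm, such as the practical version of LP containment, until either has an answer. The combination satisfies the time bound of Theorem 5.1 and is at most a constant factor slower than the other algorithm on every input.
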